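\documentclass[11pt]{article}
\usepackage{microtype,booktabs}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\La}{\mathcal{L}_{\mathrm{att}}}
\newcommand{\Lr}{\mathcal{L}_{\mathrm{rep}}}
\newcommand{\Fa}{\mathcal{F}_{\mathrm{att}}}
\newcommand{\Fr}{\mathcal{F}_{\mathrm{rep}}}
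\DeclareMathOperator{\dist}{dist}

\begin{document}

\title{UMAP Has a Phase Transition at the Cauchy Kernel:\\ From Manifold Learning to Spurious Clusters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine how the minimizers of UMAP's negative-sampling loss behave when a large sample from a connected manifold of dimension $m\ge2$ is embedded in the plane. The answer depends on the exponent $b$ of the kernel $(1+a\|y\|^{2b})^{-1}$, and \textbf{it changes abruptly at $b=1$}. For $b\ge1$, rescaled minimizers converge to the minimizers of an explicit continuum energy. On a uniformly sampled, isometrically embedded planar domain, the limit is the true parametrization up to a similarity. For $1/2<b<1$, a range that contains the default, every minimizer breaks the manifold into $n^{(2-2b)/(m+2-2b)+o(1)}$ spurious clusters. We find their number, their size and the optimal loss up to constant factors. For every $b<1$, any prescribed picture can be approximated at a vanishing relative cost in the loss. The results hold for UMAP's own data-dependent weights and for every number of neighbors above a constant that depends on the desired accuracy.
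\end{abstract}

\section{Introduction}\label{sec:intro}

UMAP \citep{mcinnes} turns a point cloud into a planar picture, which its users read as a map of the manifold that produced the points. To justify this reading, one must know what the optimal picture is when the sample is large. Yang \citep{yang} observed that, for the Cauchy kernel, the attractive part of the loss is to first order a Laplacian quadratic form, and interpreted UMAP as spectral clustering. That argument assumes that neighbors stay close in the embedding and treats the repulsion as a generic regularizer. It does not identify the minimizers.

The same question has been pursued for $t$-SNE. Minimizers are known to converge when each point has a positive fraction of the sample as neighbors \citep{auffinger}. For sparse graphs, candidate continuum energies have been obtained by evaluating the loss on a fixed smooth map \citep{murray,calder}. Haridas and Murray \citep{haridas} describe the limit of the minimizers at realistic neighborhood sizes as an open problem. We know of no earlier result of this kind for UMAP either.

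We prove the following for UMAP.

\begin{quote}
\textbf{Main Result.} Let $b$ be the exponent of the embedding kernel. If $b\ge1$, near-minimizers of the loss have a continuum limit, and this limit unrolls planar data exactly. If $b<1$, near-minimizers can converge to any picture at all. For $1/2<b<1$, all of them, exact minimizers included, split a connected manifold into polynomially many clusters.
\end{quote}

The threshold comes from a comparison of two costs. Let $\eps$ be the length of a typical edge of the graph. The best smooth picture has normalized loss of order
\[
\eps^{b}\quad(b<1),\qquad \eps\sqrt{\log(1/\eps)}\quad(b=1),\qquad \eps^{2b/(b+1)}\quad(b>1),
\]
while tearing the manifold along a hypersurface costs about $\eps\log(1/\eps)$. Tearing is therefore the cheaper option exactly when $b<1$. The work lies in making this comparison valid for arbitrary embeddings of a random graph that need not be connected.

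\paragraph{Implications.} The result (1) gives a consistency theorem for UMAP as a manifold learning method, (2) shows that the limit differs from the spectral embedding, (3) proves that the default loss favors clusters that are absent from the data, and (4) shows that for $b<1$ a nearly optimal loss value says nothing about global layout. All statements concern the loss. We do not analyze the stochastic gradient dynamics.

\section{Background}\label{sec:background}

\subsection{UMAP: The Graph and the Loss}

Let $x_1,\dots,x_n\in\R^D$, let $4\le k<n$, and put $\kappa=\log_2k$. Let $\rho_i$ be the distance from $x_i$ to its nearest neighbor. If $x_j$ is one of the $k$ nearest neighbors of $x_i$, set
\[
v_{j|i}=\exp\bigl(-(|x_i-x_j|-\rho_i)/\sigma_i\bigr),
\]
and otherwise set $v_{j|i}=0$. The bandwidth $\sigma_i$ is determined by $\sum_jv_{j|i}=\kappa$. The fuzzy graph has weights $v_{ij}=v_{j|i}+v_{i|j}-v_{j|i}v_{i|j}$ and degrees $d_i=\sum_jv_{ij}$. Thus
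\begin{equation}\label{eq:degrees}
d_i\ge\kappa,\qquad \sum_i d_i\le2n\kappa.
\end{equation}

The embedding $Y=(y_1,\dots,y_n)$ lies in $\R^2$, and the kernel is $(1+a|y_i-y_j|^{2b})^{-1}$. Changing $a$ only rescales $Y$, so we take $a=1$. Write
\[
p=2b,\qquad \varphi(t)=\log(1+t^p),\qquad g(t)=\log(1+t^{-p}).
\]
We study the effective loss of negative sampling, derived by Damrich and Hamprecht \citep{damrich} and also used in \citep{yang}. After division by $n\kappa$, it is $\cL=\La+\Lr$, where
\begin{equation}\label{eq:loss}
\La(Y)=\frac1{n\kappa}\sum_{i\ne j}v_{ij}\,\varphi(|y_i-y_j|),\qquad
\Lr(Y)=\frac{\gamma}{n^2}\sum_{i\ne j}\frac{d_i}{\kappa}\,g(|y_i-y_j|).
\end{equation}
Here $\gamma>0$ is the negative sampling rate. We put $\cL_*=\inf_Y\cL(Y)$. The infimum need not be attained when the graph is disconnected, so we work with near-minimizers.

\subsection{The Sampling Model}

Let $M^\circ$ be a connected, relatively compact open subset of a smooth embedded $m$-dimensional submanifold of $\R^D$, where $m\ge2$. Assume that its boundary is Lipschitz or empty, and let $M$ be its closure. The points $x_i$ are independent with law $\mu=q\,d\mathrm{vol}$, where $q$ is continuous and positive on $M$. In particular, $\mu(B(x,t))\asymp t^m$ for $x\in M$ and $0<t\le\operatorname{diam}M$. Define
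\[
I=\int_{\R^m}e^{-|\zeta|}\,d\zeta,\qquad \eps=\Bigl(\frac{\kappa}{In}\Bigr)^{1/m},\qquad w(t)=2e^{-t}-e^{-2t},\qquad \beta=2-2^{-m}.
\]
Then $\int_{\R^m}w(|\zeta|)\,d\zeta=\beta I$, and $\log(1/\eps)\asymp\log n$ uniformly in $k$.

For a Borel map $u:M\to\R^2$, let $\dist(Y,u)$ be the bounded-Lipschitz distance between the measures $\frac1n\sum_i\delta_{(x_i,y_i)}$ and $(\mathrm{id},u)_\#\mu$ on $M\times\R^2$. This distance metrizes weak convergence.

\subsection{The Continuum Energy and Density Clusters}

\begin{definition}[Continuum energy]
Let $b\ge1$. For $u\in W^{1,p}(M^\circ;\R^2)$, put $\cF=\Fa+\Fr$, where
\begin{equation}\label{eq:F}
\Fa(u)=\frac1I\int_M q^{-p/m}\int_{T_xM}w(|\zeta|)\,|du_x\zeta|^p\,d\zeta\,d\mu(x),\qquad
\Fr(u)=\gamma\beta c_b\int_{\R^2}f_u^2.
\end{equation}
Here $f_u$ is the Lebesgue density of $u_\#\mu$, and $\Fr(u)=\infty$ if there is no density. The constant is $c_b=\pi$ for $b=1$, and $c_b=\int_{\R^2}g(|y|)\,dy=\pi^2/\sin(\pi/b)$ for $b>1$.
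\end{definition}

\begin{definition}[Density clusters]
A point $y_i$ is a \emph{core point} if the closed disc of radius $R$ about it contains at least $s$ points of $Y$. Join two core points when their distance is at most $GR$. The connected components are the \emph{$(R,s,G)$-clusters} of $Y$.
\end{definition}

For $G=1$ these are the clusters of DBSCAN \citep{dbscan}, with border points counted as noise. Lowering $s$ or raising $G$ makes it harder for clusters to remain separate.

\section{Main Result}\label{sec:main}

We define a length scale $R_n$ and an energy scale $E_n$. For $b\ge1$, put
\[
R_n=\begin{cases}\eps^{-b/(b+1)},&b>1,\\ \eps^{-1/2}\log^{1/4}(1/\eps),&b=1,\end{cases}
\qquad E_n=(R_n\eps)^p.
\]
For $1/2<b<1$, put
\[
\ell_n=(\eps^{-m}\log^2n)^{1/(m+2-p)},\qquad E_n=\frac{\log n}{\ell_n},\qquad R_n=\ell_nE_n^{1/p},
\]
and
\begin{equation}\label{eq:N}
N_n=(\ell_n\eps)^{-m}\asymp\left(\frac{(n/\log k)^{2-2b}}{(\log n)^{2m}}\right)^{1/(m+2-2b)}.
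\end{equation}
In all cases $\log R_n\asymp\log n$.

\begin{theorem}[Phase transition at $b=1$]\label{thm:main}
Fix $M,q,b,\gamma$, a number $\delta\in(0,1/2)$, and a nonnegative sequence $\omega_n\to0$. Call $Y$ \emph{near-optimal} if $\cL(Y)\le(1+\omega_n)\cL_*$. There are $k_0$ and $c_0>0$ such that each statement below holds with probability at least $1-\delta$, for all sufficiently large $n$ and each $k$ with $k_0\le k<n$.
\begin{enumerate}
\item[\textup{(a)}] \textbf{(Continuum limit, $b\ge1$.)} The energy $\cF$ attains its minimum, and $|\cL_*/E_n-\min\cF|\le\delta$. For every near-optimal $Y$ there is a minimizer $u$ of $\cF$ with $\dist(Y/R_n,u)\le\delta$.

\item[\textup{(b)}] \textbf{(Spurious clusters, $1/2<b<1$.)} Fix any $c\in(0,c_0]$ and $G\ge1$. Then $c_0E_n\le\cL_*\le E_n/c_0$. In every near-optimal $Y$, all but $\delta n$ points lie in $(R_n,cn/N_n,G)$-clusters that have diameter at most $CR_n$ and contain between $c_0n/N_n$ and $Cn/N_n$ points. The constant $C$ does not depend on $n$, $k$ or $Y$. In particular, the number of these clusters is of order $N_n$.

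\item[\textup{(c)}] \textbf{(Arbitrary layout, $0<b<1$.)} Fix any Borel map $u:M\to\R^2$. There are an embedding $Y$ and a scale $S>0$ with
\[
\cL(Y)\le(1+n^{-\varrho})\cL_*\qquad\text{and}\qquad\dist(Y/S,u)\le\delta,
\]
where $\varrho>0$ depends only on $m$ and $b$.
\end{enumerate}
\end{theorem}

The number $k$ may stay fixed as $n\to\infty$. If $k\to\infty$ at any rate, part (a) gives convergence in probability. In the classical setting of manifold learning, the limit can be computed.

\begin{corollary}[Exact unrolling]\label{cor:iso}
Let $m=2$ and $b\ge1$. Suppose that $\Psi$ is a diffeomorphism from $M^\circ$ onto an open set $\Omega\subset\R^2$ with $|d\Psi_x\zeta|=q(x)^{1/2}|\zeta|$. Then the minimizers of $\cF$ are exactly the maps $\sqrt{J_*}\,O\Psi+y_0$, with $O$ orthogonal and $y_0\in\R^2$, where
\[
J_*=\Bigl(\frac{\gamma\beta c_b}{bW_0}\Bigr)^{1/(b+1)},\qquad W_0=\Gamma(2b+2)\,(2-2^{-2b-2}).
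\]
\end{corollary}

The hypothesis holds for a uniform sample from an isometrically embedded planar domain, such as a Swiss roll. The domain may be nonconvex and may have holes.

\subsection{Proof of Theorem \ref{thm:main}}\label{sec:proof}

There are seven steps. Steps 1 and 2 apply to all $b$, Steps 3 and 4 prove (a), Steps 5 and 6 prove (b), and Step 7 proves (c). Generic constants never depend on $n$, $k$ or $Y$, and $n$ is always large. The three lemmas of Step 1 are proved in the appendix.

\paragraph{Step 1: The fuzzy graph is a lattice with sparse defects.}

The first lemma describes the weights on average.

\begin{lemma}[Weights]\label{lem:weights}
In \textup{(i)} and \textup{(ii)}, condition on the positions of $x_1$, $x_2$ and at most one further sample point.
\begin{enumerate}
\item[\textup{(i)}] The conditional mean of $v_{12}$ is at most $C\exp(-c\sqrt{|x_1-x_2|/\eps})$.
\item[\textup{(ii)}] If $k\to\infty$, $x_1\to x\in M^\circ$ and $q(x)^{1/m}|x_1-x_2|/\eps\to t>0$, then $v_{12}\to w(t)$ in conditional probability.
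\item[\textup{(iii)}] The functions $\bar d_n(x)=\operatorname{ess\,sup}_{x'}\E[d_1/\kappa\mid x_1=x,x_2=x']$ are uniformly bounded. If $k\to\infty$, then $\bar d_n\to\beta$ on $M^\circ$, and $d_1/\kappa\to\beta$ in probability.
\end{enumerate}
\end{lemma}

Integrating (i) gives, for each $s>0$,
\begin{equation}\label{eq:moments}
\E\,\frac1{n\kappa}\sum_{i\ne j}v_{ij}|x_i-x_j|^s\le C_s\eps^s.
\end{equation}

For lower bounds we use local coordinates. Let $0<\alpha\le1/20$ and $x_0\in M^\circ$. Identify $T_{x_0}M$ with $\R^m$, and put $\chi(\zeta)=\exp_{x_0}(q(x_0)^{-1/m}\zeta)$. An \emph{$\alpha$-chart} consists of $\chi$ and a closed cube $U$ centered at $0$ with the following properties on a neighborhood of $U$. The map $\chi$ is a diffeomorphism onto an open subset of $M^\circ$, and each of
\[
\text{the density of the pullback of }\mu,\qquad \frac{q\circ\chi}{q(x_0)},\qquad \frac{q(x_0)^{1/m}|\chi(\zeta)-\chi(\zeta')|}{|\zeta-\zeta'|}
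\]
lies in $[1-\alpha,1+\alpha]$. Every sufficiently small cube qualifies. By Vitali's covering theorem, countably many disjoint $\alpha$-charts cover $\mu$-almost all of $M$.

Fix an $\alpha$-chart, on which constants may now depend. Put
\[
h=\frac{\alpha}{2\sqrt m},\qquad r=\Bigl\lceil\frac1{\alpha h}\Bigr\rceil,\qquad \lambda=n(h\eps)^m=\frac{\kappa h^m}{I}.
\]
A site $z\in\Z^m$ labels the box $P_z=\chi(h\eps(z+[0,1)^m))$, which contains $n_z$ sample points. We write $i\in P_z$ for $x_i\in P_z$. The sites with $P_z\subset\chi(U)$ form a discrete cube $\cZ$. Call a set of sites \emph{linked} if it is connected under steps of sup-norm at most $r+2$.

\begin{lemma}[Defects]\label{lem:defects}
There is a sample-dependent set $\cB\subset\cZ$ of \emph{bad} sites, the others being \emph{good}, such that the following hold for each $\eta>0$ and all sufficiently large $k$.
\begin{enumerate}
\item[\textup{(i)}] If $z$ is good, then $|n_z-\lambda|\le2\alpha\lambda$. If $z,z'$ are good, $|z-z'|_\infty\le r$, and $i\in P_z$, $j\in P_{z'}$ are distinct, then $v_{ij}\ge w_\alpha(h|z-z'|)$, where $w_\alpha(t)=w((1+7\alpha)t+\alpha)$.
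\item[\textup{(ii)}] With probability at least $1-C/n$, every linked set $K\subset\cZ$ with $|K|\ge\log n$ satisfies $|K\cap\cB|\le\eta|K|$.
\item[\textup{(iii)}] Let $\Xi(z)$ be the size of the linked component of $z$ in $\cB$, with $\Xi(z)=0$ at good sites. Then $\cD=\sum_{z\in\cB}(\lambda\Xi(z)+n_z)$ satisfies $\E\cD\le\eta n$.
\end{enumerate}
\end{lemma}

An embedding may try to route its tears through bad boxes, where they could be free. The next lemma shows that it gains almost nothing by doing so. For a function $f$ on a discrete cube $Q\subset\cZ$ and $\xi\in\Z^m$, put
\[
V_\xi(f)=\sum_{z,\,z+\xi\in Q\setminus\cB}|f(z+\xi)-f(z)|,\qquad V(f)=\sum_{l=1}^mV_{e_l}(f).
\]

\begin{lemma}[Repair]\label{lem:repair}
Suppose that the event in Lemma \ref{lem:defects}\textup{(ii)} occurs, with $\eta\le1/(4m+2)$. For every $f:Q\to[0,1]$ there is $F:Q\to\R$ such that
\begin{align}
\sum_{z,\,z+\xi\in Q}|F(z+\xi)-F(z)|&\le V_\xi(f)+C\eta V(f)\qquad\text{whenever }|\xi|_\infty\le r,\label{eq:repair1}\\
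\sum_{z\in Q}|F(z)-f(z)|&\le C(\log n)^2V(f)+C\sum_{z\in Q}\Xi(z).\label{eq:repair2}
\end{align}
The constant $C$ depends only on $m$ and $r$.
\end{lemma}

\paragraph{Step 2: Small attraction forces small oscillation.}

Let $\bar p=\max(p,1)$. For $t\ge0$, $T\ge2$ and $0<\theta\le1$, we have
\begin{equation}\label{eq:split}
\min(t,T)\le t\one_{\{t\le\theta\}}+C_\theta\frac{T}{\log T}\varphi(t),\qquad t\one_{\{t\le1\}}\le C\varphi(t)^{1/\bar p}.
\end{equation}
The first bound holds because $\varphi(t)\ge c_\theta\log(e+t)$ for $t>\theta$ and $t/\log(e+t)$ is increasing. For a discrete cube $Q$, write $i\in Q$ if $x_i$ lies in one of its boxes, and let $n_Q$ count these indices.

\begin{lemma}[Oscillation]\label{lem:osc}
Assume the hypothesis of Lemma \ref{lem:repair}. For every $Y$, every $T\ge2$, and every family of disjoint discrete cubes $Q\subset\cZ$ of side $\ell\ge\log^2n$,
\begin{equation}\label{eq:osc}
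\frac1n\sum_Q\frac1{n_Q}\sum_{i,j\in Q}\min\Bigl(\frac{|y_i-y_j|}T,1\Bigr)\le C\ell\Bigl(\frac{\La(Y)^{1/\bar p}}{T}+\frac{\La(Y)}{\log T}\Bigr)+\frac{C\cD}n.
\end{equation}
Cubes with $n_Q=0$ are omitted from the sum.
\end{lemma}

\begin{proof}
Take numbers $f_i\in[0,1]$. Let $f(z)$ be their mean on $P_z$ if $z$ is good, and let $f(z)=0$ otherwise. By Lemma \ref{lem:defects}(i) and $\lambda\asymp\kappa$,
\[
\lambda V(f)+\sum_{z\in Q\setminus\cB}\sum_{i\in P_z}|f_i-f(z)|\le\frac C\kappa\sum_{i,j\in Q}v_{ij}|f_i-f_j|.
\]
Apply the $\ell^1$ Poincar\'e inequality on the full discrete cube to the function $F$ of Lemma \ref{lem:repair}. Since $\ell\ge\log^2n$, we obtain $f_Q\in[0,1]$ with $\sum_{z\in Q}|f(z)-f_Q|\le C\ell V(f)+C\sum_{z\in Q}\Xi(z)$. Therefore
\[
\frac1{n_Q}\sum_{i,j\in Q}|f_i-f_j|\le2\sum_{i\in Q}|f_i-f_Q|\le\frac{C\ell}\kappa\sum_{i,j\in Q}v_{ij}|f_i-f_j|+C\sum_{z\in Q\cap\cB}(\lambda\Xi(z)+n_z).
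\]
Use this for $f_i=\frac12(1+\cos(\vartheta\cdot y_i/T))$ and for the corresponding sine. Add the two bounds and average over $\vartheta$ in the unit disc. The resulting average of $|f_i-f_j|$ is comparable to $\min(|y_i-y_j|/T,1)$. Now sum over $Q$, and apply \eqref{eq:split} with $\theta=1$, H\"older's inequality and \eqref{eq:degrees}.
\end{proof}

\paragraph{Step 3: For $b\ge1$, embeddings of low loss converge to Sobolev maps.}

It suffices to prove (a) as convergence in probability along sequences with $k\to\infty$, since a failure for every $k_0$ would produce such a sequence. The relation that excludes tears is
\begin{equation}\label{eq:notear}
E_n=o(\eps\log n)\qquad(b\ge1).
\end{equation}

Fix a countable family of charts whose interiors cover $M^\circ$. Include in it a disjoint Vitali cover for each $\alpha$ in a sequence tending to zero. Every subsequence has a further subsequence along which the following hold almost surely:
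\begin{itemize}
\item the empirical measure of the sample converges to $\mu$;
\item in each chart, $\cD/n\to0$, and for each $\eta>0$ the event in Lemma \ref{lem:defects}(ii) eventually occurs;
\item for each $\theta>0$, only $o(n)$ indices have $d_i<(\beta-\theta)\kappa$.
\end{itemize}
Fix such a realization, and let $Y=Y_n$ satisfy $\cL(Y)=O(E_n)$. Write $u_i=y_i/R_n$. We pass to further subsequences freely.

\emph{Compactness.} Divide a chart cube $U$ into congruent cubes $U'$ of side $s$, and let $n_{U'}$ be the number of sample points in $\chi(U')$. Inside each $U'$ take a discrete cube of side $\ell=\lfloor s/(h\eps)\rfloor-1$. These cubes miss only $o(n)$ of the points in the chart. Apply \eqref{eq:osc} with $T=\tau R_n$. By $E_n^{1/p}=R_n\eps$ and \eqref{eq:notear}, for every fixed $\tau>0$,
\begin{equation}\label{eq:macro}
\limsup_n\frac1n\sum_{U'}\frac1{n_{U'}}\sum_{x_i,x_j\in\chi(U')}\min\Bigl(\frac{|u_i-u_j|}\tau,1\Bigr)\le\frac{Cs}\tau.
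\end{equation}

Take $U'=U$ and let $\tau\to\infty$. This shows that the empirical laws of the $u_i$ in a chart are tight after their coordinatewise medians are subtracted. The medians of two charts with overlapping interiors then differ by $O(1)$. Since $M^\circ$ is connected and has full measure, a single translation of each $Y_n$ makes $\nu_n=\frac1n\sum_i\delta_{(x_i,u_i)}$ tight. Let $\nu$ be a weak limit.

With $\tau=1$, \eqref{eq:macro} gives maps $u^s$, constant on each $\chi(U')$, such that
\[
\int_{\chi(U)\times\R^2}\min(|y-u^s(x)|,1)\,d\nu\le Cs.
\]
Letting $s\to0$ shows that $y$ is $\nu$-almost surely a function $u(x)$. Hence $\dist(Y/R_n,u)\to0$.

\emph{Lower bound for the attraction.} Work in one $\alpha$-chart, and write $u$ also for $u\circ\chi$. Fix $\theta\in(0,1)$. For $0<|\xi|_\infty\le r$, define a function $H_{n,\xi}$ on $U$. On the cell of $z$, it equals
\[
\frac1{h\eps R_n}\cdot\frac1{n_zn_{z+\xi}}\sum_{i\in P_z,\ j\in P_{z+\xi}}|y_i-y_j|\one_{\{|y_i-y_j|\le\theta\}}
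\]
if $z$ and $z+\xi$ are good sites of $\cZ$. It is zero elsewhere. Let $\La^U$ be the part of $\La$ that comes from pairs in the chart. We have $\varphi(t)\ge t^p/(1+\theta^p)$ for $t\le\theta$. Jensen's inequality and Lemma \ref{lem:defects}(i) give
\begin{equation}\label{eq:H}
\frac{\La^U}{E_n}\ge\frac{(1-2\alpha)^2}{(1+\theta^p)I}\sum_{0<|\xi|_\infty\le r}h^{m+p}\,w_\alpha(h|\xi|)\int_UH_{n,\xi}^p.
\end{equation}
Thus we may assume that $H_{n,\xi}\rightharpoonup H_\xi$ in $L^p(U)$. We claim that $|\partial_\xi u|\le H_\xi$.

Let $\psi:\R^2\to\R$ be bounded and $1$-Lipschitz. Let $U'\subset U$ be a cube, and let $Q$ be a largest discrete cube whose cells lie in $U'$. Let $f_n(z)$ be the mean of $\psi(u_i)$ on $P_z$ for good $z\in Q$, and zero otherwise. Regard $f_n$ as a piecewise constant function.

Then $f_n\to\psi(u)$ in $L^1(U')$. Indeed, for continuous $\psi_0:M\to\R$ we have $\frac1n\sum_i|\psi(u_i)-\psi_0(x_i)|\to\int|\psi(u)-\psi_0|\,d\mu$, and this limit can be made arbitrarily small. Moreover, each good box has at least $\lambda/2$ points, and the bad cells have total volume $o(1)$.

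The first inequality in \eqref{eq:split}, with $T$ a fixed multiple of $R_n$, gives
\[
(h\eps)^{m-1}V_\xi(f_n)\le\int_{U'}H_{n,\xi}+\frac{C_{\theta,\psi}\,\La(Y)}{\eps\log n}=\int_{U'}H_\xi+o(1).
\]
In particular, $(h\eps)^{m-1}V(f_n)$ is bounded. Apply Lemma \ref{lem:repair} after an affine change of the range of $f_n$. By \eqref{eq:repair2}, the repaired functions also converge to $\psi(u)$ in $L^1(U')$. Their difference quotients therefore converge to $\partial_\xi\psi(u)$ as distributions. By \eqref{eq:repair1}, with $\eta\to0$, this derivative is a measure whose total variation on the interior of $U'$ is at most $\int_{U'}H_\xi$. Since $U'$ is arbitrary, it is a function, and $|\partial_\xi\psi(u)|\le H_\xi$ almost everywhere.

Now let $\psi$ be the truncation of $y\mapsto e\cdot y$ at $\pm\tau$, where $e$ is a unit vector. The gradients of $\psi(u)$ are bounded in $L^p$ and its medians are bounded, uniformly in $\tau$. Poincar\'e's inequality lets us send $\tau\to\infty$. Taking a countable dense set of $e$ gives $u\in W^{1,p}(U)$ and proves the claim.

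Use weak lower semicontinuity in \eqref{eq:H}, and let $\theta\to0$:
\[
\liminf_n\frac{\La^U}{E_n}\ge\frac{(1-2\alpha)^2}I\int_U\sum_{|\xi|_\infty\le r}h^m\,w_\alpha(h|\xi|)\,|\nabla u\,h\xi|^p.
\]
As $\alpha\to0$, the Riemann sums $\sum_\xi h^mw_\alpha(h|\xi|)|Ah\xi|^p$ converge to $\int w(|\zeta|)|A\zeta|^pd\zeta$, uniformly over matrices $A$ of norm one. Also, $q^{1/m}d\chi$ is within $O(\alpha)$ of a linear isometry. So the right side is at least $1-o_\alpha(1)$ times the contribution of $\chi(U)$ to $\Fa(u)$, uniformly over $\alpha$-charts. Sum over a disjoint cover and let $\alpha\to0$. This gives
\begin{equation}\label{eq:liminfA}
\liminf_n\La(Y)/E_n\ge\Fa(u).
\end{equation}
In particular $du\in L^p(M^\circ)$. Since the boundary is Lipschitz, $u\in W^{1,p}(M^\circ)$.

\paragraph{Step 4: For $b\ge1$, the repulsion measures the density of the picture.}

\emph{Lower bound for the repulsion.} Regard $g$ as a radial function on $\R^2$. It belongs to $L^2$. Since $g=\varphi-p\log|y|$,
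\[
\Delta g=\Theta-2\pi p\,\delta_0,\qquad \Theta(y)=\frac{p^2|y|^{p-2}}{(1+|y|^p)^2},\qquad\int_{\R^2}\Theta=2\pi p.
\]
Consequently the Fourier transform of $g$ is nonnegative:
\[
\hat g(\xi)=|\xi|^{-2}\int_{\R^2}(1-\cos\xi\cdot y)\,\Theta(y)\,dy\ge0,\qquad\xi\in\R^2\setminus\{0\}.
\]
For $b>1$, we have $g\in L^1$, $\hat g(0)=c_b$ and $R_n^2E_n=1$. For $b=1$, restricting the integral to $|y|\le\theta/|\xi|$ with $\theta$ small gives $\hat g(\xi)\ge(2\pi-o(1))\log(1/|\xi|)$ as $\xi\to0$, and $R_n^2E_n\sim2\log R_n$. In both cases,
\begin{equation}\label{eq:ghat}
\liminf_n\frac{\hat g(\xi/R_n)}{R_n^2E_n}\ge c_b\quad(\xi\ne0),\qquad \frac1{R_n^2E_n}\int_{|y|\le R_n}g\to c_b.
\end{equation}

To include the diagonal terms, smooth $g$ by the heat flow, and put $g_n=e^{\Delta/n}g$. Since $\Delta g\le\|\Theta\|_\infty$, we have $g_n\le g+C/n$. Also $g_n(0)\le C\log n$. Let $S_n$ be the set of indices with $d_i\ge(\beta-\theta)\kappa$, where $0<\theta<1$. The measures $\nu_n'=\frac1n\sum_{i\in S_n}\delta_{u_i}$ converge weakly to $u_\#\mu$, and
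\begin{align*}
\frac{\Lr(Y)}{\gamma(\beta-\theta)}&\ge\frac1{n^2}\sum_{i,j\in S_n}g_n(y_i-y_j)-\frac{C\log n}n\\
&=\frac1{(2\pi R_n)^2}\int_{\R^2}\hat g(\xi/R_n)\,e^{-|\xi|^2/(nR_n^2)}\,|\widehat{\nu_n'}(\xi)|^2\,d\xi-\frac{C\log n}n.
\end{align*}
Since $m\ge2$, we have $(\log n)/n=o(E_n)$. Apply Fatou's lemma, \eqref{eq:ghat} and Plancherel's theorem, and let $\theta\to0$. We find that $u_\#\mu$ has a density in $L^2$ and that
\begin{equation}\label{eq:liminfR}
\liminf_n\Lr(Y)/E_n\ge\Fr(u).
\end{equation}

\emph{Upper bound.} Let $u$ be any Borel map in $W^{1,p}$ with $\cF(u)<\infty$, and put $y_i=R_nu(x_i)$. Let $w_n(x,x')=\E[v_{12}\mid x_1=x,x_2=x']$. From $\varphi(t)\le t^p$ we get
\[
\frac{\E\La(Y)}{E_n}\le[u]_n^p:=\frac1{I\eps^{m+p}}\iint w_n(x,x')\,|u(x)-u(x')|^p\,d\mu\,d\mu.
\]
The translation estimate for Sobolev functions, applied in charts to an extension of $u$, gives
\[
\iint_{|x-x'|\le t}|u(x)-u(x')|^p\,d\mu\,d\mu\le Ct^{m+p}\|u\|_{W^{1,p}}^p.
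\]
With Lemma \ref{lem:weights}(i), this bounds the seminorm $[u]_n$ by $C\|u\|_{W^{1,p}}$. For maps that are smooth up to the boundary, Lemma \ref{lem:weights}(i),(ii) and dominated convergence give $[u]_n^p\to\Fa(u)$. By density, the same limit holds on all of $W^{1,p}$.

Let $\tilde f_n$ be the density of $u_\#(\bar d_n\mu)$. By Lemma \ref{lem:weights}(iii), $\tilde f_n\le Cf_u$ and $\tilde f_n\to\beta f_u$ in $L^1$, hence also in $L^2$. Split the repulsion according to whether $|u(x)-u(x')|\le1$, and use Young's convolution inequality:
\[
\E\Lr(Y)\le\gamma R_n^{-2}\,\|\tilde f_n\|_2\|f_u\|_2\int_{|y|\le R_n}g+CR_n^{-p}.
\]
Since $R_n^{-p}=o(E_n)$, \eqref{eq:ghat} now yields
\begin{equation}\label{eq:limsup}
\limsup_n\E\cL(Y)/E_n\le\cF(u).
\end{equation}

\emph{Conclusion of (a).} Lemma \ref{lem:map} provides a map of finite energy. A minimizing sequence with mean zero has a subsequence that converges weakly in $W^{1,p}$ and almost everywhere. Both terms of $\cF$ are lower semicontinuous along it, the second because the densities converge weakly in $L^2$. So the minimum is attained.

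Put $Z_n=\cL_*/E_n$. Compactness, \eqref{eq:liminfA} and \eqref{eq:liminfR} show that $(\min\cF-Z_n)_+\to0$ in probability. This variable is bounded, and \eqref{eq:limsup} gives $\limsup\E Z_n\le\min\cF$. Hence $\E|Z_n-\min\cF|\to0$. We may therefore add $Z_n\to\min\cF$ to the almost sure properties in Step 3. Then every sequence of near-optimal embeddings has a subsequence that converges, after translation and rescaling, to a minimizer of $\cF$. The set of minimizers is translation invariant, so (a) follows.

\paragraph{Step 5: For $b<1$, the optimal loss is that of a fragmented picture.}

We first show that an embedding with small attraction must contain many crowded groups of points.

\begin{lemma}[Crowded groups]\label{lem:blobs}
There are $k_0$ and $\theta>0$ such that, for $k\ge k_0$, the following holds with probability at least $1-\delta/2$. Suppose that $Y$, $T\ge4$ and an integer $\ell$ satisfy
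\[
\log^2n\le\ell\le\frac1{\eps\log n},\qquad \ell\Bigl(\frac{\La(Y)^{1/\bar p}}T+\frac{\La(Y)}{\log T}\Bigr)\le\theta.
\]
Then all but $\delta n/2$ points of $Y$ lie in disjoint groups, each of diameter at most $T$ and size at least $\theta n(\ell\eps)^m$. Consequently, $\Lr(Y)\ge c(\ell\eps)^mT^{-p}$.
\end{lemma}

\begin{proof}
Choose finitely many disjoint $\frac1{20}$-charts of total measure at least $1-\delta/10$. Pack them with discrete cubes of side $\ell$. There are at most $C(\ell\eps)^{-m}$ cubes, and they miss only a collar of width $O(1/\log n)$ in each chart. With probability tending to one, they contain all but $\delta n/8$ points, for all admissible $\ell$.

In each cube, choose $i$ to minimize $\sum_{j\in Q}\min(2|y_i-y_j|/T,1)$, and keep the indices $j\in Q$ with $|y_j-y_i|<T/2$. By \eqref{eq:osc} with $T/2$ in place of $T$, at most $C\theta n+C\sum_{\text{charts}}\cD$ points are lost. Discarding the groups of size less than $\theta n(\ell\eps)^m$ loses at most $C\theta n$ more. Choose $\theta$ small and then $k_0$ large. Lemma \ref{lem:defects} and Markov's inequality give the first assertion. The second follows by summing over pairs within groups, using $d_i\ge\kappa$ and $g(T)\ge T^{-p}/2$.
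\end{proof}

Let $1/2<b<1$, so that $1<p<2$. The scales were chosen to satisfy
\begin{equation}\label{eq:balance}
\Bigl(\frac{R_n}{\ell_n}\Bigr)^p=\frac{\log n}{\ell_n}=\frac{R_n^{-p}}{N_n}=E_n.
\end{equation}
These are the costs of stretching, tearing and repulsion, respectively.

\emph{Lower bound.} Given $C_1$, apply Lemma \ref{lem:blobs} with $T=R_n$ and $\ell=\lfloor\theta'\ell_n\rfloor$, where $\theta'>0$ is small in terms of $C_1$. We obtain $c'>0$ such that
\begin{equation}\label{eq:blobs}
\begin{gathered}
\text{if $\La(Y)\le C_1E_n$, then all but $\delta n/2$ points lie in groups}\\
\text{of diameter at most $R_n$ and size at least $c'n/N_n$.}
\end{gathered}
\end{equation}
In that case $\Lr(Y)\ge cE_n$ by \eqref{eq:balance}. Hence $\cL_*\ge cE_n$.

\emph{Upper bound.} Cut $\R^D$ by a uniformly shifted cubic grid of side $s=\ell_n\eps$. Number the occupied cells by integers in $\{1,\dots,n\}$, and let $\iota(i)$ be the number of the cell containing $x_i$. With $u_0$ from Lemma \ref{lem:map}, put
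\[
y_i=\frac{R_n}s\,u_0(x_i)+n^3\iota(i)\,e_1.
\]
Points in different cells are at distance between $n^3/2$ and $2n^4$. The grid separates $x_i$ from $x_j$ with probability at most $C|x_i-x_j|/s$. Averaging over the shift and the sample, \eqref{eq:moments} gives
\[
\E\La(Y)\le C(R_n\eps/s)^p+C(\eps/s)\log n\le CE_n.
\]
Since $p<2$, Lemma \ref{lem:map} and a dyadic decomposition give
\[
\int_{B(x,\sqrt Ds)}|u_0(x)-u_0(x')|^{-p}\,d\mu(x')\le Cs^{m-p}.
\]
Using $g(t)\le t^{-p}$ and $\bar d_n\le C$, we get $\E\Lr(Y)\le Cs^mR_n^{-p}+Cn^{-3}\le CE_n$. Thus $\E\cL_*\le CE_n$. By Markov's inequality, we can choose $C_1$ so that $\cL_*\le C_1E_n/2$ with probability at least $1-\delta/2$. Fix this $C_1$. Choose $c_0\le c'$ so that the bounds on $\cL_*$ in (b) hold.

\paragraph{Step 6: Near-optimality separates the groups.}

The order of the loss alone does not prevent the groups in \eqref{eq:blobs} from forming one connected chain. We exclude this by cutting the picture along a random grid and pulling the pieces apart. This adapts the averaging over cuts used for the liquid drop model in \citep{fkn,franknam}.

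Let $Y$ be near-optimal, so that $\cL(Y)\le C_1E_n$. Fix $\Lambda\ge1$ and put $t=\Lambda R_n$. With $\vartheta$ uniform on $[0,t)^2$, define
\[
y_i'=y_i+6t\bigl\lfloor(y_i+\vartheta)/t\bigr\rfloor,
\]
where the floor is taken in each coordinate. If a pair has distance $s$ in $Y$ and $s'$ in $Y'$, then
\[
s\le s'\le16\max(s,t),\qquad\Prob(s'\ne s)\le2s/t,\qquad s'\ge2s\ \text{ if }s\ge2t.
\]
Also $\varphi(s')-\varphi(s)\le\min\{\varphi(s'),\,p\log(s'/s)\}$. The expected increase of $\varphi$ is therefore at most $Cs(\log t)/t$ for $s\le\sqrt t$, and at most $C$ for $s>\sqrt t$. For $s\le1$ this is at most $C\varphi(s)^{1/p}(\log t)/t$. For $s>1$ it is at most $C\varphi(s)/\log t$. Summing and using \eqref{eq:balance},
\[
\E_\vartheta\La(Y')-\La(Y)\le C\,\frac{E_n^{1/p}\log t}t+C\,\frac{E_n}{\log t}\le\frac{CE_n}\Lambda+o(E_n).
\]
Here $C$ does not depend on $\Lambda$, provided $n$ is large in terms of $\Lambda$.

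No repulsive term increases, and $g(s)-g(2s)\ge s^{-p}/4$ for $s\ge2$. On the other hand, $\cL(Y')\ge\cL_*\ge\cL(Y)-o(E_n)$. It follows that
\[
\frac1{n^2}\sum_{|y_i-y_j|\ge2\Lambda R_n}|y_i-y_j|^{-p}\le\frac{CE_n}\Lambda.
\]
By \eqref{eq:balance}, at most $C\Lambda^{p-1}n^2/N_n$ pairs have distance in $[2\Lambda R_n,4\Lambda R_n)$. The bound $\Lr(Y)\le C_1E_n$ shows that at most $Cn^2/N_n$ pairs have distance below $2R_n$. Since $p>1$, summing over dyadic scales gives
\begin{equation}\label{eq:dust}
\#\{(i,j):|y_i-y_j|\le2\Lambda R_n\}\le C_2\,\Lambda^{p-1}n^2/N_n,
\end{equation}
with $C_2$ independent of $\Lambda$. The exponent $p-1$ is less than one, which is too small to support a chain.

Given $c$ and $G$ as in (b), choose $\Lambda\ge G+1$ so large that
\begin{equation}\label{eq:Lambda}
\frac{c\Lambda}{G+3}>C_3:=\frac{2C_2}\delta\,\Lambda^{p-1}.
\end{equation}
By \eqref{eq:blobs}, \eqref{eq:dust} and Markov's inequality, all but $\delta n$ indices $i$ have two properties. First, $y_i$ lies in one of the groups of \eqref{eq:blobs}. Second, the disc $B(y_i,2\Lambda R_n)$ contains at most $C_3n/N_n$ points. Fix such an $i$. The members of its group are mutually joined core points, so its cluster has at least $c_0n/N_n$ points.

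Suppose that this cluster leaves $B(y_i,\Lambda R_n)$, and follow a chain of core points from $y_i$ to the outside. For each integer $l$ with $0\le l(G+3)\le\Lambda$, take the first chain point at distance at least $l(G+3)R_n$ from $y_i$. It overshoots this distance by at most $GR_n$. The discs of radius $R_n$ about these points are thus disjoint and lie in $B(y_i,2\Lambda R_n)$. There are at least $\Lambda/(G+3)$ of them, and each contains at least $cn/N_n$ points. This contradicts \eqref{eq:Lambda}. So the cluster lies in $B(y_i,\Lambda R_n)$ and has at most $C_3n/N_n$ points. This proves (b).

\paragraph{Step 7: For $b<1$, rearranging the picture costs almost nothing.}

On the event of Lemma \ref{lem:blobs},
\begin{equation}\label{eq:crude}
\cL_*\ge\eps^{1-\varrho'}\qquad\text{for some }\varrho'=\varrho'(m,b)>0.
\end{equation}
For $b>1/2$ this follows from Step 5, because $m/(m+2-p)<1$. For $b\le1/2$ we have $\bar p=1$. In that case, apply the lemma with $T=4$ and $\ell=\lfloor\theta'\eps^{-m/(m+1)}\rfloor$. It shows that $\La(Y)\le\eps^{m/(m+1)}$ implies $\Lr(Y)\ge c\eps^{m/(m+1)}$, which gives \eqref{eq:crude}.

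Take an embedding of loss at most $\cL_*+n^{-2}$. In each coordinate, sort the points and shorten every gap longer than $n^{2/p}$ to that length. The attraction does not increase. Any pair whose distance changes remains at distance at least $n^{2/p}$, so the repulsion increases by at most $2\gamma n^{-2}$. After a translation, we obtain $Y^0$ with $\cL(Y^0)\le\cL_*+Cn^{-2}$ and $|y_i^0|\le2n^{1+2/p}$.

By approximation in $\mu$-measure, it suffices to treat continuous $u$, with $\delta/2$ as the required distance. Cut $\R^D$ by a grid of small fixed side. By \eqref{eq:moments}, Markov's inequality and averaging over shifts, with probability at least $1-\delta/4$ some shift separates edges of total weight at most $Cn\kappa\eps$. Choose $\tilde u$ constant on cells, with $|\tilde u-u|\le\delta/4$ on $M$. Only boundedly many cells meet $M$, so we can require that values on different cells differ by at least a fixed positive constant. Put
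\[
y_i=y_i^0+S\tilde u(x_i),\qquad S=n^{2+2/p}.
\]
Distances within a cell are unchanged. Distances between cells increase, and are at most $CS$. Hence $\cL(Y)\le\cL(Y^0)+C\eps\log n\le(1+n^{-\varrho})\cL_*$ by \eqref{eq:crude}. Finally, $\max_i|y_i/S-u(x_i)|\le\delta/4+o(1)$, and the law of large numbers gives (c). \hfill$\square$

\subsection{Synthesis: The Limit Unrolls Planar Data}

The attraction favors conformal maps, and the repulsion favors injective maps that spread mass evenly. Together they force a similarity.

\begin{proof}[Proof of Corollary \ref{cor:iso}]
Use $\Psi$ as coordinates. Then $\mu$ becomes Lebesgue measure on $\Omega$, $|\Omega|=1$, and
\[
\Fa(u)=W_0\int_\Omega\frac1{2\pi}\int_{S^1}|\nabla u\,e|^{2b}\,de\,dx.
\]
Let $\cF(u)<\infty$, and put $J=\int_\Omega|\det\nabla u|$. With $|\cdot|_F$ the Frobenius norm, Jensen's inequality gives
\[
\Fa(u)\ge W_0\int_\Omega\bigl(\tfrac12|\nabla u|_F^2\bigr)^b\ge W_0\int_\Omega|\det\nabla u|^b\ge W_0J^b.
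\]
There is a set $\Omega'\subset\Omega$ of full measure that is a countable union of compact sets on which $u$ is Lipschitz. For measurable $S\subset\Omega'$, the area formula \citep{evans} states that
\[
\int_S|\det\nabla u|=\int_{\R^2}\#(S\cap u^{-1}(y))\,dy.
\]
So $|u(\Omega')|\le J$, and Cauchy--Schwarz gives $\int f_u^2\ge1/|u(\Omega')|\ge1/J$. Therefore
\[
\cF(u)\ge W_0J^b+\gamma\beta c_b/J.
\]
The right side is minimal exactly at $J=J_*$, and similarities with ratio $\sqrt{J_*}$ attain this value.

For a minimizer, all these inequalities are equalities. Hence $\nabla u$ is a multiple of an orthogonal matrix almost everywhere, almost every point of $u(\Omega')$ has one preimage in $\Omega'$, and $f_u=1/J_*$ there. For measurable $S\subset\Omega'$,
\[
|S|\le\int_{u(S)}f_u=\frac{|u(S)|}{J_*}=\frac1{J_*}\int_S|\det\nabla u|.
\]
Thus $|\det\nabla u|\ge J_*$ almost everywhere, with equality because the integral is $J_*$. So $\bar u=u/\sqrt{J_*}$ has a representative that is $1$-Lipschitz on every disc in $\Omega$ and satisfies $|\bar u(S)|=|S|$ for all measurable $S$.

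Take nearby points $x,x'$, and put $t=|x-x'|/2$. The disjoint open discs of radius $t$ about them have a joint image of area $2\pi t^2$. This image lies in the two discs of radius $t$ about $\bar u(x)$ and $\bar u(x')$, which therefore cannot overlap. Hence $|\bar u(x)-\bar u(x')|=|x-x'|$. A locally distance-preserving map on a connected open subset of $\R^2$ is a rigid motion.
\end{proof}

\section{Analysis and Discussion}\label{sec:discussion}

\subsection{Sharpness and Scope}

Table \ref{tab:phases} summarizes the regimes. The optimal loss is determined with its leading constant for $b\ge1$ as $k\to\infty$, and up to constant factors for $1/2<b<1$.

\begin{table}[h]
\centering
\caption{Near-minimizers of the UMAP loss, with $\eps\asymp(\log k/n)^{1/m}$.}
\label{tab:phases}
\vskip 0.1in
\begin{small}
\begin{tabular}{lcl}
\toprule
\textbf{Exponent} & \textbf{Order of $\cL_*$} & \textbf{Picture}\\
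\midrule
$b>1$ & $\eps^{2b/(b+1)}$ & Minimizer of $\cF$\\[3pt]
$b=1$ & $\eps\sqrt{\log n}$ & Minimizer of $\cF$\\[3pt]
$1/2<b<1$ & $(\eps^m\log^{m-2b}n)^{1/(m+2-2b)}$ & Order $N_n$ clusters, arbitrary layout\\
\bottomrule
\end{tabular}
\end{small}
\end{table}

The theorem is asymptotic. We do not estimate $k_0$, and $N_n$ grows very slowly when $b$ is close to one. We therefore make no claim about the sample size at which fragmentation becomes visible. Part (c) concerns near-minimizers, and lower-order terms may still select a layout for exact minimizers. We leave open the cluster structure for $b\le1/2$, other embedding dimensions, and the corresponding problem for $t$-SNE.

\subsection{Why the Limit Is Not Spectral}

At $b=1$, the term $\Fa$ is a multiple of the Dirichlet energy $\int|du|_F^2\,q^{1-2/m}\,d\mathrm{vol}$. In this case Theorem \ref{thm:main}(a) justifies a quadratic attraction, as proposed in \citep{yang}. However, the repulsion cannot be replaced by an orthogonality constraint. On the uniform rectangle $[0,L]\times[0,1]$ with $L>2$, the first two nonconstant Neumann eigenfunctions are $\cos(\pi x/L)$ and $\cos(2\pi x/L)$. The continuum spectral embedding is thus a curve, a known failure of spectral methods \citep{goldberg}, and it has $\cF=\infty$. By Corollary \ref{cor:iso}, the UMAP limit is the rectangle itself.

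\subsection{Relationship to Prior Work}

\begin{itemize}
\item \emph{Continuum limits.} The closest work is that of Calder, Huang, Murray and Pickarski \citep{calder} on $t$-SNE, following \citep{murray}. The squared $L^2$ norm of the embedded density already appears in their repulsion, and they show that microstructure can prevent their continuum energy from having a minimizer. Their passage to the limit is for fixed smooth maps, whereas ours controls all discrete near-minimizers.

\item \emph{True and false clusters.} Recovery of well-separated clusters by $t$-SNE is studied in \citep{linderman,arora,cai}. Rigorous failure modes include exaggerated clusters \citep{bergam}, collapse in high dimension \citep{limossel}, and symmetric critical points \citep{haridas}. Experiments show that lowering $b$ produces finer clusters in UMAP \citep{kobak19,islam}. Part (b) locates a threshold for this effect and counts the clusters.

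\item \emph{Variational methods.} Our notion of convergence is modeled on that of Garc\'ia Trillos and Slep\v{c}ev \citep{gts}. The splitting of a logarithmic lattice energy into stretching and tearing appears in \citep{morini}, and related energies on random graphs are treated in \citep{ccs}. Percolation arguments for Dirichlet energies on sparse point clouds are used in \citep{braides}. The use of unit squares as generators of the cycle space in Lemma \ref{lem:repair} is in the spirit of \citep{timar}.
\end{itemize}

\subsection{Implications for Practitioners}

These points apply to well-optimized embeddings of large samples.

\begin{enumerate}
\item \textbf{Kernel exponent.} The parameter \texttt{min-dist} determines $b$, and through it whether the loss preserves continuous structure. The default $b\approx0.9$ \citep{kobak19,islam} and the value $b\approx0.79$ quoted in \citep{yang} both lie in the fragmenting range.

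\item \textbf{Cluster counts.} In that range, the order of the number of density clusters in part (b) is set by $n$, $k$, $m$ and $b$. It is the same for a uniform sphere as for a multimodal density.

\item \textbf{Global layout.} For $b<1$, a small relative optimality gap does not certify the arrangement of the clusters. This is consistent with the observed importance of initialization \citep{kobak21}.

\item \textbf{Number of neighbors.} All the scales depend on $k$ only through $\log k$. Increasing $k$ does not move the threshold.
\end{enumerate}

\section{Conclusion}\label{sec:conclusion}

The Cauchy kernel separates two kinds of behavior of the UMAP loss. For $b\ge1$, tears are too expensive, and near-minimizers solve a continuum problem that recovers planar geometry exactly. For $b<1$, the cost of any fixed number of tears is negligible, and the leading-order loss no longer determines the global picture. At the default exponent, the optimal picture of a connected manifold contains a growing number of clusters created by the objective itself.

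\newpage
\appendix
\section{Proof Details}\label{app:proof}

\subsection{The Weights: Proof of Lemma \ref{lem:weights}}

(i) Since $k\ge4$, we have $\lceil2\kappa\rceil\le k$. Let $r_1$ be the distance from $x_1$ to its $\lceil2\kappa\rceil$-th neighbor. The directed weights decrease with distance and sum to $\kappa$, so this neighbor has weight at most $1/2$. For $d\ge r_1$ we have $(d-\rho_1)/(r_1-\rho_1)\ge d/r_1$. It follows that
\[
v_{2|1}\le2^{1-|x_1-x_2|/r_1}.
\]
The lower volume bound for balls and the binomial lower tail, applied to the unconditioned points, give $\Prob(r_1>t\eps)\le Ce^{-ct^m}$. Take $t=\sqrt{|x_1-x_2|/\eps}$, and use $v_{12}\le v_{2|1}+v_{1|2}$.

(ii) Let $A(t)=\kappa^{-1}\#\{j\ne1:|x_j-x_1|\le t\eps\}$. For fixed $t$, its mean tends to $q(x)t^m/m!$ and its variance is $O(1/\kappa)$. Also $\E A(t)\le C(1+t^m)$. Hence $\rho_1/\eps\to0$ in probability. Since $k/\kappa\to\infty$, the distance to the $k$-th neighbor, divided by $\eps$, tends to infinity in probability. For $s>0$, summing over the $k$ nearest neighbors gives
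\[
\frac1\kappa\sum_je^{-|x_j-x_1|/(s\eps)}=\int_0^\infty\min\Bigl(A(t),\frac k\kappa\Bigr)e^{-t/s}\,\frac{dt}s\longrightarrow q(x)s^m
\]
in $L^1$. The sum defining $\sigma_1$ is increasing in the bandwidth, so $\sigma_1/\eps\to q(x)^{-1/m}$ in probability. The same argument applies at $x_2$. Both directed weights therefore tend to $e^{-t}$, with $t$ as in the statement.

(iii) Write $d_1=v_{12}+\sum_{j\ge3}v_{1j}$, where $v_{12}\le1$. Integrating (i) gives the uniform bound. For the limit, substitute $x_3=\exp_x(\eps q(x)^{-1/m}\zeta)$ near $x$. By (i), (ii) and dominated convergence, the conditional mean of $d_1/\kappa$ tends to $I^{-1}\int w=\beta$, along any sequence of positions of $x_2$. Conditionally on $x_1,x_2,x_3$, we have $\E[v_{12}v_{13}]\le(\E v_{12}\,\E v_{13})^{1/2}$. The same substitution in both variables then gives $\E[(d_1/\kappa)^2\mid x_1=x]\to\beta^2$. So $d_1/\kappa\to\beta$ in probability. \hfill$\square$

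\subsection{The Defects: Proof of Lemma \ref{lem:defects}}

Choose $C_0\ge2$ so that $n\mu(B(x,t\eps))\le e^{-2}C_0\kappa t^m$ for all $x\in M$ and $t>0$. Let $r_0$ be a large constant, fixed below. Declare $z\in\cZ$ bad if either of the following occurs:
\begin{enumerate}
\item[(B1)] Some $z'\in\Z^m$ with $|z'-z|_\infty\le r_0$ has $|n_{z'}-\lambda|>2\alpha\lambda$.
\item[(B2)] For some integer $t\ge1$, the ball $B(\chi(h\eps z),t\eps)$ contains more than $C_0\kappa t^m$ sample points.
\end{enumerate}
For large $n$, the boxes in (B1) lie in the neighborhood on which the chart estimates hold.

\paragraph{Proof of (i).} Let $z$ be good and $i\in P_z$. Write $x_i=\chi(\eps\zeta_i)$, and measure ambient lengths in units of $\eps q(x_0)^{-1/m}$. For large $k$ the box contains a second point, so $\rho_i\le(1+\alpha)\alpha/2$. Put $s=1-4\alpha$, and consider
\[
\Sigma=\sum_{j\ne i}e^{-(|x_i-x_j|-\rho_i)/s}.
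\]
Since (B2) does not occur, at most $C\kappa(1+t)^m$ points lie within distance $t$ of $x_i$. Points beyond a sufficiently large constant distance thus contribute at most $\alpha\kappa$ to $\Sigma$. Choose $r_0$ so that all the remaining points lie in the boxes of (B1).

If $j\in P_{z'}$ and $\zeta\in h(z'+[0,1)^m)$, then $|x_i-x_j|-\rho_i\ge(1-\alpha)|\zeta-\zeta_i|-\alpha$. The remaining points therefore contribute at most
\[
(1+2\alpha)\frac{\lambda}{h^m}\,e^{\alpha/s}\int_{\R^m}e^{-(1-\alpha)|\zeta|/s}\,d\zeta
=(1+2\alpha)e^{\alpha/s}\Bigl(\frac s{1-\alpha}\Bigr)^m\kappa\le e^{-2\alpha}\kappa.
\]
Here we used $s\ge4/5$, $s/(1-\alpha)\le1-3\alpha$ and $m\ge2$. As $e^{-2\alpha}+\alpha<1$, we get $\Sigma<\kappa$, and so $\sigma_i\ge s$.

Now let $j\in P_{z'}$ with $|z-z'|_\infty\le r$. At most $C\kappa<k$ points are closer to $x_i$ than $x_j$ is, so $x_j$ is among the $k$ nearest neighbors. Moreover,
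\[
\frac{|x_i-x_j|}{\sigma_i}\le\frac{1+\alpha}{1-4\alpha}\Bigl(h|z-z'|+\frac\alpha2\Bigr)\le(1+7\alpha)h|z-z'|+\alpha.
\]
If $z'$ is also good, the same bound holds with $i$ and $j$ exchanged. Symmetrization is increasing in both directed weights, which gives (i).

\paragraph{A bound for sets of bad sites.} We claim that for every $S\subset\cZ$,
\begin{equation}\label{eq:peierls}
\Prob(S\subset\cB)\le\pi_k^{|S|},\qquad\text{where }\pi_k=Ce^{-c\kappa}.
\end{equation}
Suppose first that (B1) occurs at half of the sites of $S$. Then the $r_0$-neighborhood of $S$ contains at least $c|S|$ boxes that are all too full or all too empty. There are at most $C^{|S|}$ choices of these boxes. For each choice, Chernoff's bound for the number of points in their union gives probability at most $2e^{-c\kappa|S|}$.

Otherwise, (B2) occurs at half of the sites. By the finite Vitali lemma, there are disjoint overfull balls, centered at sites of $S$ and with radii $t_l\eps$, whose triples cover these sites. Hence $\sum_lt_l^m\ge c|S|$. For a fixed disjoint family, the binomial upper tail for its union gives probability at most $\exp(-C_0\kappa\sum_lt_l^m)$. Summing over families gives at most
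\[
e^{-cC_0\kappa|S|/2}\Bigl(1+\sum_{t\ge1}e^{-C_0\kappa t^m/2}\Bigr)^{|S|}.
\]
This proves \eqref{eq:peierls}.

\paragraph{Proof of (ii) and (iii).} At most $C^s$ linked sets of size $s$ contain a given site, and $\lambda|\cZ|\le Cn$. The probability that (ii) fails is therefore at most $Cn\sum_{s\ge\log n}(2C\pi_k^\eta)^s$, which is at most $C/n$ for large $k$. Similarly, $\E\Xi(z)\le\sum_ss(C\pi_k)^s\le C\pi_k$. By Cauchy--Schwarz, $\E[n_z\one_{\{z\in\cB\}}]\le C\lambda\pi_k^{1/2}$. Hence $\E\cD\le C\pi_k^{1/2}n$. \hfill$\square$

\subsection{Repairing Lattice Functions: Proof of Lemma \ref{lem:repair}}

We have $f=\int_0^1\one_{\{f>t\}}\,dt$ and $V_\xi(f)=\int_0^1V_\xi(\one_{\{f>t\}})\,dt$. It therefore suffices to treat functions with values in $\{0,1\}$ and to integrate the resulting functions $F$.

Call a nearest-neighbor edge of $Q$ \emph{active} if $f$ differs at its endpoints. Split the set of endpoints of active edges into components $K$ under steps of sup-norm at most $r$. Call such an endpoint \emph{charged} if it belongs to an active edge between two good sites. There are at most $2V(f)$ charged sites. An uncharged site of $K$ is bad or is adjacent to a bad site of $K$. Therefore
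\begin{equation}\label{eq:charged}
|K|\le\#\{\text{charged sites of }K\}+(2m+1)|K\cap\cB|.
\end{equation}
Call $K$ \emph{large} if $|K|\ge\log n$, and \emph{small} otherwise. For large $K$, the last term in \eqref{eq:charged} is at most $|K|/2$. Thus
\begin{equation}\label{eq:large}
\sum_{K\text{ large}}|K|\le4V(f).
\end{equation}

Restrict the discrete gradient of $f$ to the active edges of one component $K$. The active edges of any unit square belong to a single component, so this restricted field has zero circulation around every unit square. It is therefore the gradient of an integer-valued function $f_K$ on $Q$, which we normalize to have median zero.

The edge-isoperimetric inequality in a discrete cube \citep{bollobas} gives $|S|\le C|\partial S|^{m/(m-1)}$ whenever $|S|\le|Q|/2$, where $\partial S$ is the edge boundary within $Q$. Since $m\ge2$, this is at most $C|\partial S|^2$. Apply it to the sets $\{f_K\ge t\}$ and $\{f_K\le-t\}$ for $t=1,2,\dots$. Their boundaries have at most $m|K|$ edges in total, so $\sum_Q|f_K|\le C|K|^2$. Define
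\[
F=f-\sum_{K\text{ small}}f_K.
\]

At most $2V(f)$ small components contain a charged site, and each contributes at most $C\log^2n$ to $\sum_Q|F-f|$. If $K$ has no charged site, every site of $K$ is within distance one of $K\cap\cB$. Then $K\cap\cB$ is linked, and \eqref{eq:charged} gives
\[
|K|^2\le C|K\cap\cB|^2\le C\sum_{z\in K}\Xi(z).
\]
This proves \eqref{eq:repair2}.

For \eqref{eq:repair1}, join $z$ to $z+\xi$ by a monotone lattice path in $Q$. The path has sup-norm diameter at most $r$, so it meets at most one component. Thus $F(z+\xi)-F(z)$ equals $f(z+\xi)-f(z)$ if the path meets a large component, and is zero otherwise. Pairs of good sites contribute at most $V_\xi(f)$ in total.

Any other contributing pair has a bad endpoint in the $r$-neighborhood, within $Q$, of a large component $K$. This neighborhood is linked and has between $\log n$ and $(2r+1)^m|K|$ sites. It therefore contains at most $\eta(2r+1)^m|K|$ bad sites. Each site belongs to at most two pairs, and each pair contributes at most one. By \eqref{eq:large}, these pairs contribute at most $8(2r+1)^m\eta V(f)$. \hfill$\square$

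\subsection{A Reference Map}

\begin{lemma}\label{lem:map}
There is a Lipschitz map $u_0:M\to\R^2$ such that, for all $x\in M$, $y\in\R^2$ and $s,t>0$,
\[
\mu\{x'\in B(x,s):|u_0(x')-y|\le t\}\le Cs^{m-2}t^2.
\]
In particular, $(u_0)_\#\mu$ has a bounded density.
\end{lemma}

\begin{proof}
Take a smooth triangulation of the submanifold containing $M$. Finitely many $m$-simplices cover $M$, and each is a bi-Lipschitz image of a Euclidean simplex. Send the vertices to distinct points of the plane, no three of them collinear, and extend affinely in simplex coordinates. The resulting map is Lipschitz on $M$ and has rank two on each $m$-simplex. In simplex coordinates, the set in question lies in a box with two sides of length $Ct$ and $m-2$ sides of length $Cs$. Summing over the simplices gives the bound. Taking $s=\operatorname{diam}M$ gives the last assertion.
\end{proof}

\end{document}
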